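\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{Instance-Optimal Cost-Aware Learning with Multiple Experiments}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to divide a budget $C$ among $m$ experiments with different per-sample costs. Earlier guarantees take the complexity of each experiment as known, and their allocations can lose a power of $m$. We give a learner that needs no information about the data distributions. For every bounded hypothesis class and all distributions, its generalization gap is within a universal constant of the gap of the best fixed allocation for that instance, up to an additive term of order $1/C$. For equal costs, this term is unavoidable. We also determine, up to universal constants, the minimax excess loss under given Rademacher bounds, for all costs and budgets and against adaptive learners. The result covers rates slower than $n^{-1/2}$ and sources that mix several experiments. Applications include linear predictors, neural networks, kernels and VC classes.
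\end{abstract}

\section{Introduction}

A hypothesis is often judged by its average loss over several experiments whose samples have different prices. The learner must then decide how many samples to buy from each one. A good decision depends on how complex the hypothesis class is under each distribution, and on how far the experiments probe the same part of the class. Neither is usually known before the data are collected.

Guo, Honorio and Morgan~\cite{ghm} formulated this problem with Rademacher complexities. Suppose that experiment $j$ costs $c_j$ per sample and has complexity at most $a_j/\sqrt n$, with $a_j$ known. Their main result (Theorem~4 of~\cite{ghm}) prescribes an allocation whose excess loss is, with probability $1-\delta$, at most of order
\begin{equation}\label{eq:old}
\frac{1}{\sqrt{mC}}\sum_{j=1}^m\sqrt{c_j\big(a_j^2+\log(1/\delta)\big)}.
\end{equation}
They also give a sharper expression for the same allocation. They prove no lower bound, and they leave slower Rademacher rates open.

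The closest later work is by Harding, Singh and Kandasamy~\cite{hsk}, whose sources are known mixtures of $m$ groups. They show that maximizing an effective sample size is minimax optimal for mean estimation. For classification, their upper and lower bounds differ by logarithms and a factor $\sqrt{m/q_{\min}}$, where $q_{\min}$ is the least group weight. Costs in stochastic gradient methods are treated in~\cite{chen,mohri}. For a single mean, the best allocation goes back to Neyman~\cite{neyman}, and it can be learned from the data~\cite{ej,cma}. Adaptive allocation has also been studied for estimating the means or distributions of separate groups~\cite{aznag,shekhar}. Allocation under models of learning curves is studied in~\cite{rolf,cai}. Multi-distribution learning~\cite{zhang} concerns a different criterion, the loss on the worst distribution. We know of no earlier result that competes with the best allocation for an arbitrary hypothesis class.

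Our main result, Theorem~\ref{th:main}, does so. The learner pays each experiment in proportion to its share of a joint Rademacher average. Its competitive ratio does not depend on $m$, the costs, the class or the distributions. Theorem~\ref{th:additive} shows that the additive term cannot be removed. Theorem~\ref{th:minimax} gives the minimax rate in a model that contains the sampling models of both~\cite{ghm} and~\cite{hsk}. Under the assumption of~\cite{ghm} and for large $C$, this rate is
\begin{equation}\label{eq:new}
\frac{1}{m\sqrt C}\bigg[\Big(\sum_{j=1}^m a_j^{2/3}c_j^{1/3}\Big)^{3/2}+\sqrt{\log(1/\delta)}\sum_{j=1}^m\min(1,a_j)\sqrt{c_j}\bigg].
\end{equation}
This is never of larger order than~\eqref{eq:old}, and it can be smaller by a factor $\sqrt m$. The allocations of~\cite{ghm,hsk} can miss it by a factor $m^{1/4}$, whatever estimator is used with them. For each of the four learning problems considered in~\cite{ghm}, we remove a factor $\sqrt m$ from the leading term without knowing the $a_j$.

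\section{Preliminaries}

We follow the notation of~\cite{ghm}. A hypothesis is identified with its loss function, so $\F$ is a class of measurable functions with values in $[0,1]$. We assume that suprema over $\F$ can be taken over a countable subclass, and that the minimizers named in this section exist. Experiment $j\in[m]=\{1,\dots,m\}$ supplies independent samples from $\D_j$ at cost $c_j>0$ each. Put $\bar c=\frac1m\sum_jc_j$. Let $h^*$ minimize the combined expected loss, and define
\begin{equation}\label{eq:loss}
\E_{\D_1^m}[h]=\frac1m\sum_{j=1}^m\E_{\D_j}[h],\qquad d_m(h,h^*)=\E_{\D_1^m}[h]-\E_{\D_1^m}[h^*].
\end{equation}
In~\cite{ghm}, $h^*$ is assumed to be a \emph{common minimizer}, that is, to minimize every $\E_{\D_j}[h]$. Our upper bounds do not need this assumption, and our lower bounds hold with it.

A \emph{learner} knows $\F$ and the costs. It may randomize and choose each experiment in light of earlier samples. It never spends more than $C$, and it outputs some $\hat h\in\F$.

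An \emph{allocation} is a vector $n$ of positive integers. It is \emph{feasible} if $\sum_jc_jn_j\le C$. Its generalization gap is the random variable
\[
\Delta(n)=\sup_{h\in\F}\bigg|\frac1m\sum_{j=1}^m\frac1{n_j}\sum_{i=1}^{n_j}h(z_{j,i})-\E_{\D_1^m}[h]\bigg|,\qquad z_{j,i}\sim\D_j\text{ independently}.
\]
The minimizer $\hat h$ of this combined empirical loss satisfies $d_m(\hat h,h^*)\le2\Delta(n)$. For $p\ge1$, write $\|X\|_p=(\E|X|^p)^{1/p}$. Our benchmark is
\[
\OPT_p=\min_{n\text{ feasible}}\|\Delta(n)\|_p ,
\]
the gap of an allocation chosen with full knowledge of $\D_1,\dots,\D_m$.

With independent uniform signs $\sigma_i$, the Rademacher complexity of experiment $j$ is
\[
\Re_{j,n}=\E\sup_{h\in\F}\frac1n\sum_{i=1}^n\sigma_ih(z_{j,i}).
\]
A \emph{profile} is a function $r:[0,\infty)\to(0,1]$ of one of two types:
\begin{itemize}
\item[(i)] $r(x)=a\min(1,x^{-1/2})$ with $0<a\le1$;
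\item[(ii)] $r=1$ on $[0,1]$, $r$ is nonincreasing, and $\sqrt x\,r(x)$ is nondecreasing.
\end{itemize}
Both types are continuous, are constant on $[0,1]$, and have the two monotonicity properties in (ii). An instance \emph{obeys} $r_1,\dots,r_m$ if $\Re_{j,n}\le r_j(n)$ for all $j$ and all integers $n\ge1$. We write $\tau_j=r_j(1)$. Since $\Re_{j,n}\le1$, profiles express every bound $a_j/\sqrt n$ with $a_j>0$. They also express every bound $a_jn^{-\alpha_j}$ with $a_j\ge1$ and $0<\alpha_j\le\frac12$.

Our minimax theorem holds in the more general \emph{mixed model} of~\cite{hsk}. There, the weights $1/m$ in~\eqref{eq:loss} become known weights $q_j>0$ with sum one. Samples are bought from sources $s=1,\dots,M$. Source $s$ costs $c_s>0$ and returns a pair $(j,z)$, where $j$ has known probability $P_{sj}$ and $z\sim\D_j$. Every $j$ has positive probability under some source. The \emph{basic model} above is the case $P=I$, $q_j=1/m$. We work in the basic model unless stated otherwise.

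Throughout, $0<\delta\le1/8$ and $L=\log(1/\delta)$. The letter $K$ denotes universal constants, and $\asymp$ means equality up to such constants.

\section{Results}

We begin with the learner. Fix $p\ge1$ and assume $C\ge m\bar c$, so that a feasible allocation exists. If $C<24m\bar c$, the learner takes one sample from each experiment and minimizes the empirical loss. Otherwise, let
\[
N_j=\Big\lfloor\frac{C}{24m}\Big(\frac1{\bar c}+\frac1{c_j}\Big)\Big\rfloor,\qquad b=\frac{48\bar c}{C}.
\]
The number being rounded is at least one, and therefore
\begin{equation}\label{eq:floor}
\sum_jc_jN_j\le\frac C{12},\qquad c_jN_j\ge\frac{C}{48m},\qquad\frac1{mN_j}\le b.
\end{equation}

The \emph{block of level $l$} for experiment $j$ consists of $2^lN_j$ fresh pairs $(z_{j,i},z'_{j,i})$ of independent samples from $\D_j$. Its price is $2^{l+1}N_jc_j$. Given a vector of levels $k\in\{0,1,\dots\}^m$, put $n_j(k)=2^{k_j}N_j$. From the blocks at these levels, define
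\[
\rho_k(t)=\bigg(\E_\sigma\sup_{h\in\F}\bigg|\sum_{j=1}^m\frac{t_j}{m\,n_j(k)}\sum_{i=1}^{n_j(k)}\sigma_{j,i}\big(h(z_{j,i})-h(z'_{j,i})\big)\bigg|^p\bigg)^{1/p},\qquad t\in\mathbb R^m.
\]
For $J\subseteq[m]$, let $\rho_k(J)$ be the value at the indicator vector of $J$. The function $\rho_k$ is a seminorm. It is also \emph{unconditional}, meaning that changing the sign of a coordinate leaves it unchanged. The next lemma divides its value among the experiments.

\begin{lemma}\label{lem:shares}
An unconditional seminorm $\rho$ on $\mathbb R^m$ is nondecreasing in each $|t_j|$. Every subgradient $\phi$ of $\rho$ at $(1,\dots,1)$ satisfies
\[
\phi_j\ge0,\qquad\sum_{j=1}^m\phi_j=\rho([m]),\qquad\sum_{j\in J}\phi_j\le\rho(J)\quad(J\subseteq[m]).
\]
\end{lemma}
\begin{proof}
In each coordinate $\rho$ is even and convex, which gives monotonicity. By homogeneity, $\phi\cdot t\le\rho(t)$ for all $t$, with equality at $(1,\dots,1)$. Finally, $\phi_j\ge\rho([m])-\rho([m]\setminus\{j\})\ge0$.
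\end{proof}

We call such a subgradient of $\rho_k$, chosen by any fixed measurable rule, the vector of \emph{shares}.

\paragraph{Proportional spending.}
\begin{enumerate}
\item Buy all blocks of level $0$, set $k=0$, and open an empty account for each experiment.
\item Pay out the amount $C/2$ continuously, directing the fraction $\phi_j/\rho_k([m])$ to account $j$. Whenever account $j$ holds the price of its block of level $k_j+1$, empty the account to buy that block, increase $k_j$ by one, and recompute the shares. Stop early if $\rho_k([m])=0$.
\item Among the level vectors visited, let $\hat k$ minimize $\rho_k([m])$. Draw fresh datasets of sizes $\hat n=n(\hat k)$, and output the minimizer $\hat h$ of their combined empirical loss.
\end{enumerate}
Steps 1 and 2 cost at most $C/6$ and $C/2$. Step 3 costs half the price of certain blocks already bought, hence at most $C/3$. So the budget is respected.

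The central observation is deterministic. Experiments that are still far below a feasible allocation can absorb only half of the money in Step 2. At some moment, the other experiments must therefore hold half of the shares.

\begin{lemma}\label{lem:charge}
Let $n^*$ be feasible, and put $J(k)=\{j:32\,n_j(k)\ge n_j^*\}$. Whatever the data, some visited $k$ satisfies $\rho_k([m])\le2\rho_k(J(k))$.
\end{lemma}
\begin{proof}
This is clear if Step 2 stops early, so suppose that all of $C/2$ is paid out. While at level $l$, account $j$ receives at most $4c_j2^lN_j$. Summing over the levels with $2^lN_j<n_j^*/32$, it receives at most $c_jn_j^*/4$ while $j\notin J(k)$. These amounts total at most $C/4$. Hence at least half of the money goes to accounts that lie in $J(k)$ when they receive it. For some visited $k$ we then have $\sum_{j\in J(k)}\phi_j\ge\rho_k([m])/2$, and Lemma~\ref{lem:shares} applies.
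\end{proof}

To pass from the blocks to the distributions, define for any allocation $n$
\[
w_J(n)=\bigg\|\sup_{h\in\F}\Big|\sum_{j\in J}\frac1{mn_j}\sum_{i=1}^{n_j}\big(h(z_{j,i})-h(z'_{j,i})\big)\Big|\bigg\|_p,\qquad w(n)=w_{[m]}(n).
\]

\begin{lemma}\label{lem:prob}
\begin{itemize}
\item[(a)] $\|\Delta(n)\|_p\le w(n)\le2\|\Delta(n)\|_p$.
\item[(b)] If $32\,n_j\ge n_j^*$ for all $j\in J$, then $w_J(n)\le32\,w(n^*)$.
\item[(c)] For fixed $k$, $J$ and $u>0$, each of the following fails with probability at most $e^{-u}$:
\[
\rho_k(J)\le2w_J(n(k))+2bu,\qquad w(n(k))\le4\rho_k([m])+4bu+2bp.
\]
\end{itemize}
\end{lemma}

(Proof in Appendix~\ref{app:prob}.)

The three lemmas, with a count of the level vectors that can be visited, give the main result.

\begin{theorem}\label{th:main}
Let $p\ge1$ and $C\ge m\bar c$. For every class $\F$ and all distributions $\D_1,\dots,\D_m$, proportional spending satisfies
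\[
\OPT_p\ \le\ \|\Delta(\hat n)\|_p\ \le\ 1024\,\OPT_p+2880\,\frac{(m+p)\,\bar c}{C}.
\]
In particular, when it is run with $p=L$, with probability at least $1-\delta$,
\[
d_m(\hat h,h^*)\le K\Big(\OPT_L+\frac{(m+L)\,\bar c}{C}\Big).
\]
\end{theorem}

(Proof in Appendix~\ref{app:main}.)

Thus any moment bound on the generalization gap, proved by any method for any fixed allocation, transfers to this one learner. The quantity $m\bar c/C$ is the fraction of the budget needed to run every experiment once. No learner can avoid a term of this order, even with a larger competitive ratio.

\begin{theorem}\label{th:additive}
Let $\kappa\ge1$, $m\ge1600\kappa^2$, $c_1=\dots=c_m=1$ and $C\ge2m$. There is a finite class $\F$ such that, for every learner, some distributions with a common minimizer give
\[
\E\,d_m(\hat h,h^*)\ge\kappa\,\OPT_1+\frac{m}{25600\,\kappa^2C}.
\]
\end{theorem}

(Proof in Appendix~\ref{app:additive}.)

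We next find the best guarantee that follows from Rademacher bounds alone. In the mixed model, the affordable vectors of expected sample counts form the set $\X=\{P^\top n:n\in[0,\infty)^M,\ \sum_sc_sn_s\le C\}$. Define
\begin{align*}
\Gamma&=\min_{x\in\X}\sum_{j=1}^mq_jr_j(x_j),\\
\Lambda&=\max\bigg\{\sum_{j=1}^mq_j\tau_j\varepsilon_j:\ \varepsilon\in[0,1]^m,\ \sum_{j=1}^mP_{sj}\varepsilon_j^2\le\frac{Lc_s}{C}\text{ for all }s\bigg\}.
\end{align*}
In the basic model, $\Lambda=\frac1m\sum_j\tau_j\min(1,\sqrt{c_jL/C})$.

\begin{theorem}\label{th:minimax}
In the mixed model, fix any profiles $r_1,\dots,r_m$ and any budget $C>0$.
\begin{itemize}
\item[(a)] There is a learner, using the profiles and sampling nonadaptively, that achieves $d_m(\hat h,h^*)\le K(\Gamma+\Lambda)$ with probability at least $1-\delta$ on every instance obeying the profiles.
\item[(b)] There is a finite class $\F$ with the following property. For every learner, some distributions that obey the profiles and have a common minimizer give $d_m(\hat h,h^*)\ge(\Gamma+\Lambda)/40$ with probability greater than $\delta$.
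\item[(c)] For learners that use a fixed sampling plan with expected counts $x_j>0$, part (b) also holds with the threshold $\frac1{36}\sum_jq_jr_j(x_j)$.
\end{itemize}
\end{theorem}

(Proof in Appendix~\ref{app:minimax}.)

For power laws, the rate has a closed form. The case $\alpha=\frac12$ below is~\eqref{eq:new}, and the case $\alpha<\frac12$ answers the question about slower rates in~\cite{ghm}.

\begin{corollary}\label{cor:power}
In the basic model, let $r_j(x)=\min(1,a_j,a_jx^{-\alpha})$. Assume either $\alpha=\frac12$ and all $a_j>0$, or $0<\alpha<\frac12$ and all $a_j\ge1$. Then
\[
\Gamma+\Lambda\le\frac{1}{mC^\alpha}\Big(\sum_ja_j^{\frac1{1+\alpha}}c_j^{\frac\alpha{1+\alpha}}\Big)^{1+\alpha}+\frac{\sqrt L}{m\sqrt C}\sum_j\min(1,a_j)\sqrt{c_j}.
\]
Let $y_j\propto(a_j/c_j)^{1/(1+\alpha)}$ with $\sum_jc_jy_j=C$. If $C\ge L\max_jc_j$ and $y_j\ge\max(1,a_j^{1/\alpha})$ for all $j$, the two sides agree within a factor $\sqrt2$.
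\end{corollary}

The minimax rate can also be reached without knowing the profiles.

\begin{corollary}\label{cor:adapt}
In the basic model, let $C\ge2(m^2+L)\max_jc_j$. For any profiles of type (ii) that the instance obeys, proportional spending with $p=L$ achieves $d_m(\hat h,h^*)\le K(\Gamma+\Lambda)$ with probability at least $1-\delta$.
\end{corollary}

(Both corollaries are proved in Appendix~\ref{app:cor}.)

\section{Examples}

We first compare Theorem~\ref{th:minimax} with the earlier allocations. We then turn to specific classes, where Theorem~\ref{th:main} can do better than the worst-case rate.

\subsection{One Expensive Experiment and Many Cheap Ones}\label{sec:sep}

H\"older's inequality gives $(\sum_ju_j^{2/3})^{3/2}\le\sqrt m\sum_ju_j$ for $u_j\ge0$. So~\eqref{eq:new} is always at most a constant times~\eqref{eq:old}.

For a strict separation, take $a_j=1$ for all $j$, $c_1=1$, and $c_2=\dots=c_m=m^{-3}$. Let $\delta=1/8$ and let $C$ be large. The minimax rate is then of order $m^{-1}C^{-1/2}$, while~\eqref{eq:old} is of order $m^{-1/2}C^{-1/2}$. Up to rounding, both~\cite{ghm} and~\cite{hsk} prescribe $n_j=C/(\sqrt{c_j}\sum_k\sqrt{c_k})$ here. By Theorem~\ref{th:minimax}(c), every estimator based on this allocation has worst-case excess loss at least of order
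\[
\frac1m\sum_jn_j^{-1/2}\asymp\frac{1}{m\sqrt C}\sum_jc_j^{1/4}\asymp m^{-3/4}C^{-1/2}.
\]
Hence no sharper analysis of those allocations can reach the minimax rate.

\subsection{Specific Hypothesis Classes}\label{sec:classes}

Let $\F$ consist of the functions $(x,y)\mapsto\ell(y,g(x))$ with $g\in\mathcal G$. Here $\ell$ has values in $[0,1]$ and is $1$-Lipschitz in its real second argument. We consider the four problems treated in~\cite{ghm}.

\paragraph{Linear predictors.} Here $g(x)=v^\top x$ on $\mathbb R^l$, with either $\|v\|_2\le W$ or $\|v\|_1\le W$. In the second case, assume $\|x\|_\infty\le X_j$ under $\D_j$.

\paragraph{Two-layer neural networks.} Here $g(x)=\sum_iu_i\,t(v_i^\top x)$ with $\|u\|_1\le1$ and $\|v_i\|_1\le W$. The activation $t$ is $1$-Lipschitz with $t(0)=0$, and again $\|x\|_\infty\le X_j$ under $\D_j$.

\paragraph{Kernel methods.} Here $\mathcal G$ is the ball of radius $W$ in the Hilbert space with reproducing kernel $k$.

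\medskip
In all four cases, proportional spending with $p=L$ gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:examples}
d_m(\hat h,h^*)\le\frac{K}{m\sqrt C}\sum_{j=1}^m\sqrt{c_j(a_j^2+L)}+K\frac{(m+L)\bar c}{C},
\end{equation}
with $a_j$ as in Table~\ref{tab} (see Appendix~\ref{app:examples}). The leading term is~\eqref{eq:old} divided by $\sqrt m$. The fixed-allocation estimates behind~\eqref{eq:examples} are weighted forms of standard ones~\cite{bm,kst}. Theorem~\ref{th:main} removes the need to know the $a_j$.

\begin{table}[t]
\centering
\caption{Constants in the bound~\eqref{eq:examples}}\label{tab}
\begin{tabular}{ll}
\toprule
CLASS & $a_j$\\
\midrule
Linear predictors, $\|v\|_2\le W$ & $W(\E_{\D_j}\|x\|_2^2)^{1/2}$\\
Linear predictors, $\|v\|_1\le W$ & $WX_j\sqrt{2\log(2l)}$\\
Two-layer neural networks & $2WX_j\sqrt{2\log(2l)}$\\
Kernel methods & $W(\E_{\D_j}k(x,x))^{1/2}$\\
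\bottomrule
\end{tabular}
\end{table}

\paragraph{VC classes with mixed sources.} Consider binary classification with the $0$--$1$ loss in the mixed model. Suppose that the classifiers, restricted to any one group $j$, have VC dimension at most $d\ge1$. In the worst case over such classes, the minimax excess loss at confidence $1-\delta$ is of order
\begin{equation}\label{eq:vc}
\min_{x\in\X}\sum_jq_j\min\Big(1,\sqrt{d/x_j}\Big)+\Lambda,
\end{equation}
where $\Lambda$ is computed with all $\tau_j=1$ (see Appendix~\ref{app:examples}).

The bounds of~\cite{hsk} are $\tilde O(\sqrt{dm/n_{\rm eff}})$ and $\Omega(\sqrt{dq_{\min}/n_{\rm eff}})$, where $n_{\rm eff}$ is the largest affordable value of $(\sum_jq_j^2/x_j)^{-1}$. Formula~\eqref{eq:vc} closes this gap for the worst class of a given dimension, although a particular class may be easier. The costs of Section~\ref{sec:sep} show that maximizing the effective sample size can lose a factor $m^{1/4}$ in this problem.

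\section{Concluding Remarks}

One spending rule matches the best allocation on every instance, up to a constant factor and an additive term. Several questions remain. We have shown the additive term to be necessary only for equal costs, and it may be improvable when the costs are very unequal. Theorem~\ref{th:main} is instance-optimal for the generalization gap, while the excess loss can be smaller under low-noise conditions, which suggests a localized version. Finally, our constants are not optimized, and computing the shares requires optimization over $\F$, whose running time we have not studied.

\appendix
\section{Detailed Proofs}

We use symmetrization and the following standard results.
\begin{itemize}
\item \emph{Self-bounding functions}~\cite{blm}. Let $Z\ge0$ be a function of independent variables, and let $Z_i$ not depend on the $i$th one. Suppose $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Then for $t>0$,
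\[
\PP[Z\ge\E Z+t]\le e^{-t^2/(2\E Z+2t/3)},\qquad\PP[Z\le\E Z-t]\le e^{-t^2/(2\E Z)}.
\]
\item \emph{McDiarmid's inequality}~\cite{blmbook}. If changing the $i$th of several independent variables changes $Z$ by at most $b_i$, then $\PP[Z\ge\E Z+t]\le\exp(-2t^2/\sum_ib_i^2)$.
\item \emph{Contraction}~\cite{lt}. For $1$-Lipschitz functions $\psi_i$ with $\psi_i(0)=0$ and a bounded set $T$ of vectors, $\E\sup_{t\in T}\sum_i\sigma_i\psi_i(t_i)\le\E\sup_{t\in T}\sum_i\sigma_it_i$. With absolute values around both sums, this holds with a factor $2$.
\item \emph{Testing}~\cite{tsy}. The two error probabilities of any test between laws $Q$ and $Q'$ sum to at least $1-\sqrt{\mathrm{KL}(Q\|Q')/2}$, and also to at least $\frac12e^{-\mathrm{KL}(Q\|Q')}$.
\end{itemize}
Several ideas also have earlier sources. Funding several purchases at once and charging the expense to an optimal solution is familiar from competitive analysis, for example~\cite{priced}. The self-bounding property of empirical Rademacher averages is well known for $p=1$~\cite{blmbook}. In Appendix~\ref{app:minimax}, the uniform median-of-means argument follows~\cite{lm}. The lower bounds there use the methods of Assouad and Le Cam~\cite{tsy}, and the choice of scales adapts proportional fairness~\cite{kelly}.

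\subsection{Proof of Lemma~\ref{lem:prob}}\label{app:prob}
\begin{proof}
Let $Y_{j,i}=(h(z_{j,i})-h(z'_{j,i}))_{h\in\F}$. These are independent symmetric vectors of supremum norm at most one.

(a) The first inequality is Jensen's inequality, applied to the expectation over the $z'_{j,i}$. The second is the triangle inequality.

(b) Put $n_j'=\min(n_j,n_j^*)$. The mean of $n_j$ vectors is the average of the means over all subsets of size $n_j'$. The triangle inequality therefore gives $w_J(n)\le w_J(n')$. By symmetry and independence, the map
\[
(t_{j,i})\mapsto\Big(\E\Big\|\sum_j\sum_{i\le n_j^*}t_{j,i}Y_{j,i}\Big\|_\infty^p\Big)^{1/p}
\]
is an unconditional seminorm. Each coefficient defining $w_J(n')$ is either $0$ or $1/(mn_j')\le32/(mn_j^*)$. Lemma~\ref{lem:shares} gives $w_J(n')\le32\,w(n^*)$.

(c) Let $Z=\rho_k(J)/b$, viewed as a function of the independent pairs. Let $Z_i$ be the same expression with the $i$th pair omitted. Attach a separate real multiplier to each pair. For fixed data, this defines an unconditional seminorm whose value at the all-ones vector is $Z$. Let $\psi$ be a subgradient there. By Lemma~\ref{lem:shares}, $0\le Z-Z_i\le\psi_i$ and $\sum_i\psi_i=Z$. The triangle inequality and~\eqref{eq:floor} give $Z-Z_i\le1$. So $Z$ is self-bounding.

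Apply the two tail bounds with $t=\E Z+2u$ and $t=\E Z/2+u$, respectively:
\begin{equation}\label{eq:tails}
\PP[Z>2\E Z+2u]\le e^{-u},\qquad\PP[\E Z>2Z+2u]\le e^{-u}.
\end{equation}
By symmetry of the $Y_{j,i}$, we have $b\|Z\|_p=w_J(n(k))$. As $\E Z\le\|Z\|_p$, the first claim follows.

The first bound in~\eqref{eq:tails} also shows that $Z$ is stochastically dominated by $2\E Z+2V$, where $V$ is a standard exponential variable. Since $\|V\|_p\le p$, we get $\|Z\|_p\le2\E Z+2p$. Combining this with the second bound in~\eqref{eq:tails}, for $J=[m]$, proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
\begin{proof}
The allocation $\hat n$ is feasible and the final samples are fresh, which gives the lower bound. If $C<24m\bar c$, the claimed upper bound exceeds one. So assume $C\ge24m\bar c$, and regard the blocks of all levels as drawn in advance.

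By~\eqref{eq:floor}, each purchase in Step 2 costs at least $4c_jN_j\ge C/(12m)$. There are thus at most $6m$ such purchases. Every visited $k$ lies in the deterministic set $\mathcal K=\{k:\sum_jk_j\le6m\}$, and
\[
|\mathcal K|=\binom{7m}{m}\le(7e)^m\le e^{3m}.
\]

Let $n^*$ attain $\OPT_p$, and define $J(k)$ as in Lemma~\ref{lem:charge}. For fixed $k$, the set $J(k)$ is deterministic. Take $u=3m+v$ with $v>0$. With probability at least $1-2e^{-v}$, both inequalities of Lemma~\ref{lem:prob}(c) hold for all $k\in\mathcal K$, with $J=J(k)$. On this event, let $k$ be the vector supplied by Lemma~\ref{lem:charge}. By the choice of $\hat k$ and Lemma~\ref{lem:prob}(b),
\[
\rho_{\hat k}([m])\le\rho_k([m])\le2\rho_k(J(k))\le4w_{J(k)}(n(k))+4bu\le128\,w(n^*)+4bu.
\]
The second inequality of Lemma~\ref{lem:prob}(c), applied at $\hat k$, now gives
\[
w(\hat n)\le512\,w(n^*)+20b(3m+v)+2bp.
\]
This holds for every $v>0$ with the stated probability. Hence $w(\hat n)$ is stochastically dominated by $512\,w(n^*)+20b(3m+\log2+V)+2bp$, with $V$ standard exponential. It follows that
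\[
\|w(\hat n)\|_p\le512\,w(n^*)+60b(m+p).
\]

Conditioning on the blocks and using Lemma~\ref{lem:prob}(a), we have $\|\Delta(\hat n)\|_p\le\|w(\hat n)\|_p$. The same lemma gives $w(n^*)\le2\,\OPT_p$. Substituting $b=48\bar c/C$ proves the upper bound. For $p=L$, Markov's inequality gives $\Delta(\hat n)\le e\|\Delta(\hat n)\|_L$ with probability at least $1-\delta$, and $d_m(\hat h,h^*)\le2\Delta(\hat n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:additive}}\label{app:additive}
\begin{proof}
A sample is either a blank or a pair $(j,\xi)\in[m]\times\{\pm1\}$. For $v\in\{\pm1\}^m$, let $h_v$ vanish on the blank, and let $h_v(j,\xi)=\one\{\xi\ne v_j\}$. Put $\beta=1/(1600\kappa^2)$ and $\gamma=m/(4C)$.

Draw $\theta\in\{\pm1\}^m$ uniformly. Independently, form $A\subseteq[m]$ by including each index independently with probability $\beta$. An experiment $j\in A$ returns $(j,\theta_j)$ with probability $\gamma$ and a blank otherwise. The other experiments return only blanks. Then $h_\theta$ is a common minimizer, and
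\[
d_m(h_v,h_\theta)=\frac\gamma m\,\big|\{j\in A:v_j\ne\theta_j\}\big|.
\]

\emph{The benchmark.} Take $\lceil C/(2|A|)\rceil$ samples from each $j\in A$, and one from each other experiment. This costs at most $C/2+m\le C$. Let $\hat\gamma_j$ be the observed frequency of non-blanks. The gap is at most $\frac1m\sum_{j\in A}|\hat\gamma_j-\gamma|$, so
\[
\OPT_1\le\frac{|A|}m\sqrt{\frac{2|A|\gamma}{C}}=\sqrt8\,\gamma\Big(\frac{|A|}m\Big)^{3/2}.
\]
Since $\beta m\ge1$, we have $\E(|A|/m)^2\le2\beta^2$. By Jensen's inequality, $\kappa\,\E\,\OPT_1\le5\kappa\gamma\beta^{3/2}=\beta\gamma/8$.

\emph{The learner.} Given any history, the posterior is a product over experiments. If experiment $j$ has shown only blanks, then $j\in A$ has posterior probability at most $\beta$. In that case $\theta_j$ is still uniform and independent of whether $j\in A$. So each sample is the first non-blank of its experiment with conditional probability at most $\beta\gamma$. In expectation, at most $\beta\gamma C=\beta m/4$ experiments ever show a non-blank, and at least $3\beta m/4$ members of $A$ do not. Each of their signs is guessed wrongly with probability $\frac12$. Hence $\E\,d_m(\hat h,h^*)\ge3\beta\gamma/8$.

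The average of $\E\,d_m(\hat h,h^*)-\kappa\,\OPT_1$ over $(A,\theta)$ is therefore at least $\beta\gamma/4=m/(25600\kappa^2C)$. Some pair $(A,\theta)$ attains at least this value.
\end{proof}

\subsection{Proof of Theorem~\ref{th:minimax}}\label{app:minimax}

\begin{proof}[Proof of (a)]
First, for all $h,h'\in\F$,
\begin{equation}\label{eq:var}
\E_{\D_j}(h-h')^2\le9\tau_j^2.
\end{equation}
This is trivial for type (ii). For type (i), restricting the supremum to $\{h,h'\}$ gives
\[
\tau_j\ge\sqrt n\,\Re_{j,n}\ge\frac12\,\E\Big|n^{-1/2}\sum_{i\le n}\sigma_i(h-h')(z_{j,i})\Big|.
\]
By the central limit theorem and uniform integrability, the right side tends to $(\E_{\D_j}(h-h')^2/2\pi)^{1/2}$. This proves~\eqref{eq:var}.

\emph{Step 1: the plan.} Dropping the constraints $\varepsilon_j\ge0$ does not change $\Lambda$, and Slater's condition then holds at $\varepsilon=0$. At a maximizer $\varepsilon$ there are thus multipliers $\mu_s,\nu_j\ge0$, satisfying complementary slackness, with
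\[
q_j\tau_j=2\varepsilon_j(P^\top\mu)_j+\nu_j.
\]
Multiplying by $\varepsilon_j$ and summing gives $\Lambda=(2L/C)\sum_sc_s\mu_s+\sum_j\nu_j$. Hence $n'=2L\mu/\Lambda$ costs at most $C$. On $J_0=\{j:\varepsilon_j<1\}$ we have $\nu_j=0$, so $\varepsilon_j>0$ and $(P^\top n')_j=Lq_j\tau_j/(\Lambda\varepsilon_j)$.

Let $n''$ be a plan attaining $\Gamma$. Put $n=n'+n''$ and $x=P^\top n$. Then $n$ costs at most $2C$, and
\begin{equation}\label{eq:plan}
\sum_jq_jr_j(x_j)\le\Gamma,\qquad\sum_{j\in J_0}\frac{q_j^2\tau_j^2}{x_j}\le\frac{\Lambda^2}{L},\qquad\sum_{j\notin J_0}q_j\tau_j\le\Lambda.
\end{equation}

Call source $s$ \emph{cheap} if $c_s\le C/(4L)$. The other sources have $\sum n_s\le8L$. Let $x_j^\circ$ be the part of $x_j$ that comes from cheap sources, and let $J=\{j\in J_0:x_j^\circ\ge x_j/2\}$. Then $\sum_{j\in J_0\setminus J}x_j\le16L$. By Cauchy--Schwarz and~\eqref{eq:plan}, $\sum_{j\in J_0\setminus J}q_j\tau_j\le4\Lambda$. Therefore
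\begin{equation}\label{eq:drop}
\sum_{j\notin J}q_j\tau_j\le5\Lambda.
\end{equation}

\emph{Step 2: sampling.} For each cheap source, independently choose a sample size from the Poisson law with mean $n_s/8$. The total price $T$ has mean at most $C/4$. Since $e^a-1\le(e-1)a$ on $[0,1]$, we have $\E e^{4LT/C}\le e^{(e-1)L}$. Thus $\PP[T>C]\le e^{-2L}$. If $T>C$, the learner buys nothing and outputs any hypothesis. We analyze the procedure without this cutoff, and add $e^{-2L}$ to its failure probability.

Assign each sample independently and uniformly to one of $B=\lceil16L\rceil\le17L$ batches. The numbers of samples with index $j$ in batch $i$ are independent Poisson variables of mean $\lambda_j/B$, where $\lambda_j=x_j^\circ/8$. For $j\in J$ we have $\lambda_j\ge x_j/16>0$. Fix $h_0\in\F$, write $g_h=h-h_0$, and put
\[
Z_i(h)=\sum_{j\in J}\frac{Bq_j}{\lambda_j}\sum_{(j,z)\text{ in batch }i}g_h(z).
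\]
The processes $Z_1,\dots,Z_B$ are independent and identically distributed, with mean $f(h)=\sum_{j\in J}q_j\E_{\D_j}g_h$. By~\eqref{eq:var} and~\eqref{eq:plan},
\begin{equation}\label{eq:v}
\operatorname{Var}Z_i(h)=B\sum_{j\in J}\frac{q_j^2\,\E_{\D_j}g_h^2}{\lambda_j}\le17\cdot9\cdot16\,\Lambda^2\le(50\Lambda)^2.
\end{equation}

\emph{Step 3: the expected supremum.} Fix $j\in J$ and drop it from the notation. Let $N$ be the number of samples with this index, a Poisson variable of mean $\lambda$. The class $\{g_h\}$ contains zero, so $\sup|\cdot|\le\sup(\cdot)+\sup(-\,\cdot)$ for its Rademacher sums. Given $N$, symmetrization therefore yields
\begin{equation}\label{eq:sym}
\E\sup_h\Big|\sum_{i\le N}\big(g_h(z_i)-\E g_h\big)\Big|\le4N\,r(N).
\end{equation}
The monotonicity properties of $r$ give $Nr(N)\le r(\lambda)(N+\sqrt{N\lambda})$, whose mean is at most $2\lambda r(\lambda)$. Also,
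\[
\sup_h|\E g_h|\cdot\E|N/\lambda-1|\le6\tau\min(1,\lambda^{-1/2})\le6r(\lambda).
\]
Together these show that $\E\sup_h|\lambda^{-1}\sum_{i\le N}g_h(z_i)-\E g_h|\le14\,r(\lambda)$. Now sum over $j\in J$ with weights $q_j$, using $r_j(\lambda_j)\le4r_j(x_j)$:
\begin{equation}\label{eq:w}
\E\sup_h\Big|\frac1B\sum_iZ_i(h)-f(h)\Big|\le56\,\Gamma.
\end{equation}

\emph{Step 4: medians.} Let $t=200\Lambda+1792\Gamma$ and $\psi(a)=\min(1,(|a|/t-1)_+)$. This function is $1/t$-Lipschitz, and $\one\{|a|\ge2t\}\le\psi(a)\le\one\{|a|>t\}$. By~\eqref{eq:v} and Chebyshev's inequality, $\E\psi(Z_i(h)-f(h))\le1/16$. Symmetrization, contraction, and then desymmetrization with~\eqref{eq:w} give
\begin{align*}
\E\sup_h\frac1B\sum_i\psi\big(Z_i(h)-f(h)\big)
&\le\frac1{16}+\frac2t\,\E\sup_h\frac1B\sum_i\sigma_i\big(Z_i(h)-f(h)\big)\\
&\le\frac1{16}+\frac{4\cdot56\,\Gamma}{t}\le\frac3{16}.
\end{align*}
By McDiarmid's inequality, this supremum is at most $7/16$ except with probability $e^{-B/8}\le e^{-2L}$. In that case, for every $h$, the median of $Z_1(h),\dots,Z_B(h)$ is within $2t$ of $f(h)$.

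Let $\hat h$ minimize the median up to an error $t$. Then $f(\hat h)-f(h^*)\le5t$. By~\eqref{eq:var} and~\eqref{eq:drop}, $d_m(\hat h,h^*)\le5t+15\Lambda$. The total failure probability is at most $2\delta^2\le\delta$.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
We use two facts. First, consider two instances $\D$ and $\D'$. If a learner buys $n_s$ samples from source $s$, the chain rule shows that the laws of its transcript have divergence
\begin{equation}\label{eq:kl}
\sum_j(P^\top\E_{\D}[n])_j\,\mathrm{KL}(\D_j\|\D_j'),\qquad\text{where }P^\top\E_\D[n]\in\X.
\end{equation}
Second, for $0\le\eta\le\frac14$, random signs with means $\eta$ and $-\eta$ have divergence $\eta\log\frac{1+\eta}{1-\eta}\le3\eta^2$.

\emph{Step 1: the scales.} Let $y$ maximize $\sum_jq_j\int_1^{x_j}r_j(t)\,dt/t$ over $x$ in the compact convex set $\X$. This function is finite somewhere on $\X$ and tends to $-\infty$ as any coordinate tends to zero. So the maximum is attained and all $y_j>0$. Put $G=\sum_jq_jr_j(y_j)\ge\Gamma$ and $\omega_j=q_jr_j(y_j)/G$. The first-order condition is
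\begin{equation}\label{eq:fair}
\sum_j\omega_j\frac{x_j}{y_j}\le1\qquad\text{for all }x\in\X.
\end{equation}

\emph{Step 2: the term $\Gamma$.} Set $A_j=r_j(y_j)$, $D_j=\lceil y_j\rceil$ and $\eta_j=\frac14$. These satisfy
\begin{equation}\label{eq:params}
A_j\eta_j=r_j(y_j)/4,\qquad\eta_j\le1/4,\qquad\eta_j^2y_j\le D_j/16.
\end{equation}
Let $\theta=(\theta_{j,i})_{j\in[m],\,i\in[D_j]}$ be an array of signs. A sample from $\D_j$ is $(j,i,\xi)$, where $i$ is uniform on $[D_j]$ and the sign $\xi$ has conditional mean $\eta_j\theta_{j,i}$. The class consists of $h_v(j,i,\xi)=A_j\one\{\xi\ne v_{j,i}\}$, for all sign arrays $v$. Then $h_\theta$ is a common minimizer, and
\[
d_m(h_v,h_\theta)=\frac G4\,H,\qquad H=\sum_j\frac{\omega_j}{D_j}\sum_i\one\{v_{j,i}\ne\theta_{j,i}\}\in[0,1].
\]

We check the profiles. Maximizing over each $v_{j,i}$ separately and using Cauchy--Schwarz gives $\Re_{j,n}\le\frac12A_j\min(1,\sqrt{D_j/n})$. If $n\le y_j$, this is at most $r_j(y_j)\le r_j(n)$. Otherwise let $y'=\max(1,y_j)\le n$. Then $D_j\le2y'$ and $A_j=r_j(y')$, so the bound is at most $r_j(y')\sqrt{y'/n}\le r_j(n)$.

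Now draw $\theta$ uniformly. Let $x\in\X$ be the learner's vector of expected counts, averaged over $\theta$. By~\eqref{eq:kl} and~\eqref{eq:params}, the divergence caused by flipping $\theta_{j,i}$ is, on average over $\theta$, at most $3\eta_j^2x_j/D_j\le3x_j/(16y_j)$. The first testing bound and Jensen's inequality show that the output $h_v$ satisfies
\[
\PP[v_{j,i}\ne\theta_{j,i}]\ge\frac12\Big(1-\frac13\sqrt{x_j/y_j}\Big).
\]
By~\eqref{eq:fair} and Jensen's inequality, $\E H\ge\frac13$. Since $H\le1$, this gives $\PP[H\ge\frac19]\ge\frac14$. For some $\theta$, therefore, $d_m(\hat h,h^*)\ge G/36\ge\Gamma/36$ with probability at least $\frac14>\delta$.

Inequality~\eqref{eq:fair} was used only for the learner's own vector $x$. For a fixed plan we may thus take $y=x$, which proves (c).

\emph{Step 3: the term $\Lambda$.} Let $\varepsilon$ attain $\Lambda$, and let $\theta\in\{\pm1\}$. A sample from $\D_j$ is $(j,\xi)$, where the sign $\xi$ has mean $\theta\varepsilon_j/4$. The class consists of $h_v(j,\xi)=\tau_j\one\{\xi\ne v\}$ for $v=\pm1$. Then $\Re_{j,n}\le\tau_j/(2\sqrt n)\le r_j(n)$. Also, $h_\theta$ is a common minimizer, and $d_m(h_{-\theta},h_\theta)=\Lambda/4$. By~\eqref{eq:kl}, the two transcripts have divergence at most
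\[
\frac3{16}\sum_s\E[n_s]\sum_jP_{sj}\varepsilon_j^2\le\frac{3L}{16}.
\]
By the second testing bound, for one value of $\theta$ the learner errs with probability at least $\frac14\delta^{3/16}$. This exceeds $\delta$ because $\delta\le\frac18$.

Finally, $\max(\Gamma/36,\Lambda/4)\ge(\Gamma+\Lambda)/40$. Choosing the class with the larger threshold proves (b).
\end{proof}

\subsection{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
The first term equals $G=\frac1m\sum_ja_jy_j^{-\alpha}$, which is at least $\Gamma$. The second term is at least $\Lambda$, with equality when $C\ge L\max_jc_j$. Under the condition on $y$, the numbers $r_j(y_j)=a_jy_j^{-\alpha}$ are proportional to $c_jy_j$. So $\omega_j=c_jy_j/C$, and~\eqref{eq:fair} holds for this $y$. Every profile satisfies $r_j(x_j)\ge r_j(y_j)(1+x_j/y_j)^{-1/2}$. Jensen's inequality and~\eqref{eq:fair} now give $\Gamma\ge G/\sqrt2$.
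\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
Integrating McDiarmid's inequality gives, for every allocation $n$,
\begin{equation}\label{eq:moment}
\|\Delta(n)\|_L\le\E\Delta(n)+\frac Km\Big(L\sum_j\frac1{n_j}\Big)^{1/2}.
\end{equation}
Write $h=g_h+h_0$ and apply~\eqref{eq:sym} to each experiment. Profiles of type (ii) satisfy $r_j(n_j)\ge n_j^{-1/2}$, so
\[
\E\Delta(n)\le\frac1m\sum_j\big(4r_j(n_j)+n_j^{-1/2}\big)\le\frac5m\sum_jr_j(n_j).
\]
Let $x$ attain $\Gamma$, put $S=\sum_j\sqrt{c_j}$, and take $n_j=\lceil x_j/4+C/(4S\sqrt{c_j})\rceil$. This costs at most $C/2+m\bar c\le C$. It has $r_j(n_j)\le2r_j(x_j)$ and $\sum_j1/n_j\le4S^2/C$. The assumption on $C$ gives $\Lambda=S\sqrt L/(m\sqrt C)$. Hence $\OPT_L\le K(\Gamma+\Lambda)$. Finally, $\bar c\le S\sqrt{\max_jc_j}/m$, so
\[
\frac{(m+L)\bar c}{C}\le\frac{m+L}{\sqrt{L(m^2+L)}}\,\Lambda\le2\Lambda.
\]
Theorem~\ref{th:main} completes the proof.
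\end{proof}

\subsection{Proofs for the Examples}\label{app:examples}

\begin{proof}[Proof of~\eqref{eq:examples}]
For an allocation $n$, put
\[
R=\E\sup_{g\in\mathcal G}\Big|\sum_{j,i}\frac{\sigma_{j,i}\,g(x_{j,i})}{mn_j}\Big|.
\]
We claim that $R\le\frac1m(\sum_ja_j^2/n_j)^{1/2}$ in each case.

For Euclidean and kernel balls, the supremum is $W$ times the Hilbert norm of a signed sum of feature vectors. The claim follows by computing its second moment. For $\|v\|_1\le W$, the supremum is $W$ times a maximum of $2l$ sub-Gaussian variables, each with variance proxy $\sum_jX_j^2/(m^2n_j)$. The usual maximal inequality gives the claim. For networks, the supremum over $\|u\|_1\le1$ reduces to a single unit. Contraction then reduces this to the preceding case, at the price of a factor $2$. Here, for a weight $a>0$, contraction is applied to the $1$-Lipschitz map $z\mapsto a\,t(z/a)$.

Next, symmetrize, subtract $\ell(y,0)$, and apply contraction in the same way. This gives $\E\Delta(n)\le\frac2m(\sum_j1/n_j)^{1/2}+4R$. With $\gamma_j=a_j^2+L$, inequality~\eqref{eq:moment} yields
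\[
\|\Delta(n)\|_L\le\frac Km\Big(\sum_j\frac{\gamma_j}{n_j}\Big)^{1/2}.
\]
If $C<2m\bar c$, then~\eqref{eq:examples} is trivial. Otherwise the allocation $n_j=\lceil C\sqrt{\gamma_j/c_j}\,/(2\sum_k\sqrt{\gamma_kc_k})\rceil$ is feasible. It shows that $\OPT_L\le K\sum_j\sqrt{\gamma_jc_j}/(m\sqrt C)$, and Theorem~\ref{th:main} applies.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:vc}]
Let $r(x)=\min(1,\sqrt{d/x})$. The $0$--$1$ loss class of a class of VC dimension at most $d$ satisfies $\Re_{j,n}\le K\sqrt{d/n}$, with a universal $K\ge1$ \cite[Chapter~13]{blmbook}. The instance therefore obeys the profile $\min(1,K\sqrt{d/x})\le Kr(x)$. Theorem~\ref{th:minimax}(a) gives the upper bound.

For the lower bound, repeat the proof of Theorem~\ref{th:minimax}(b) and (c) with $r_j=r$. In Step 2, choose instead $A_j=1$, $D_j=d$ and $\eta_j=r(y_j)/4$. These values satisfy~\eqref{eq:params}, which is all that the testing argument used. The class is now the $0$--$1$ loss class of all labelings of $[m]\times[d]$, which has VC dimension $d$ in each group. In Step 3 all $\tau_j=1$, so the class there is the $0$--$1$ loss class of the two constant classifiers.
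\end{proof}

\end{document}
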